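# Selecting the Diagonals of a Large Spatio-temporal Autoregression from a Fixed Number of Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stationary spatio-temporal autoregression whose coefficient matrices are supported on at most $s$ unknown diagonals, with $s$ fixed. The spatial lag is endogenous, and each of the $N$ locations has its own coefficients and intercept. We show that the diagonals can be recovered exactly as $N\to\infty$ while the number of periods $T$ stays fixed. With Gaussian, locally correlated innovations, $O(s\log s)$ periods suffice whenever an identification margin exceeds a multiple of $\sqrt{\log N/(NT)}$. This number of periods does not depend on the margin, and for fixed $T$ the margin condition is minimax optimal up to a constant. The margin is bounded away from zero with high probability if the coefficients are independent with a uniformly continuous component, the own lag is included, and the offsets are $o(N)$. For innovations built from independent sub-exponential shocks, recovery holds for margins above a multiple of $\sqrt{\log N/N}$, with $T$ logarithmic in the inverse margin.

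*JEL codes:* C21, C33, C55

## 1 Introduction

A satellite record has many pixels, but seasons and emission patterns leave few images over which one model is plausible. The spatio-temporal autoregression of Gao et al. (2019) lets each pixel respond in its own way to current and past values elsewhere. Reuvers and Wijler (2021) observed that, on a grid, each type of neighbour occupies one diagonal of the coefficient matrices. Their SPLASH estimator therefore penalizes whole diagonals, and their findings about NO₂ transport in London concern which diagonals are nonzero.

Their theory leaves open whether the diagonals can be found, and what this structure buys. It contains no selection theorem, its asymptotics need $T\to\infty$, and its rate for the diagonal penalty is no better than its rate for the plain lasso.

We show that diagonal structure removes the need for a long time series. There are four results, all for stable models with a bounded number $s$ of diagonals and locally correlated innovations.

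First, for Gaussian innovations we construct a polynomial in $O(s\log s)$ consecutive images. Its mean is exactly zero for the correct diagonals. For other diagonals it is within a constant factor of a squared determinant that measures misspecification (Theorem 2).

Second, averaging this polynomial over locations selects the true diagonals among all offsets up to $N/4$, provided that an identification margin exceeds a multiple of $\sqrt{\log N/(NT)}$ (Theorem 3). For fixed $T$, no method improves on this order (Theorem 4).

Third, the margin is bounded away from zero for independent coefficients with a continuous component, on any pattern that includes the own lag and has offsets $o(N)$ (Theorem 1).

Fourth, a second statistic covers sub-exponential shocks. It needs a number of periods logarithmic in the inverse margin, which is again bounded in the setting of Theorem 1 (Theorem 5).

The difficulty is that every coefficient is an incidental parameter. Fitting each location separately leaves a bias that averaging does not reduce (Nickell, 1981). A moment condition that is merely valid does not suffice either, because its violations can cancel across locations. We remove the slopes with determinants, the bias with differences in time, and the cancellation with a quadratic instrument. The main technical step shows that differencing perturbs the signal by a small *relative* amount, however weak the signal is.

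Two literatures are relevant. The first estimates unknown spatial interactions from long panels (Dou et al., 2016; de Paula et al., 2019; Ma et al., 2023). Closest to our question are the bandwidth selector of Gao et al. (2019) and the neighbourhood selector of Li and Chen (2025). Both let $T$ diverge. Bai and Chen (2026) keep $T$ fixed, with common spatial and dynamic coefficients.

The second concerns short panels with heterogeneous slopes. Under strict exogeneity, slopes can be removed by projections and determinants (Chamberlain, 1992; Arellano and Bonhomme, 2012; Graham and Powell, 2012). Under sequential exogeneity alone, mean slopes are generally not point identified (Chamberlain, 2022; Lee, 2026). Pesaran and Yang (2024) and Tang and Yu (2026) obtain positive results for single equations under further restrictions. Our moment conditions are an instance of functional differencing (Bonhomme, 2012), and they exploit time-invariant second moments as Ahn and Schmidt (1995) do. The search for a smallest accepted set follows Pfister and Peters (2022). We know of no earlier fixed-$T$ selection theorem for a simultaneous system with location-specific coefficients.

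Section 2 presents the model and the margin. Section 3 defines the estimator and states its properties. Section 4 concludes, and the appendices contain the proofs.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_\vdash$ for the largest absolute row or column sum of a matrix $X$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. The unit vectors are $e_j$, and $z$ is a standard normal vector. Unless stated otherwise, the positive constants $c$ and $K$ depend only on $(s,l_0,\delta,\kappa)$, introduced below. They may change between appearances.

## 2 The Spatio-temporal Vector Autoregression

We observe $y_0,\dots,y_T\in\mathbb R^N$ from the stationary solution of

$$y_t=\alpha+Ay_t+By_{t-1}+\epsilon_t,\qquad a_{ii}=0. \tag{1}$$

Put $\bar k=\lfloor N/4\rfloor$ and $\mathcal I=\{\bar k+1,\dots,N-\bar k\}$. A *stencil* is a nonempty set $S\subset\{-\bar k,\dots,\bar k\}\times\{0,1\}$. At location $i$ and date $t$, its element $(v,l)$ stands for $y_{i+v,t-l}$. We write $\operatorname{off}(S)$ for the set of offsets $v$. The *translate* $S+w$ adds $w$ to every offset.

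The true stencil $S^*$ consists of $o=(0,0)$, every $(v,0)$ for which some $a_{i,i+v}\ne0$, and every $(v,1)$ for which some $b_{i,i+v}\neq0$. For $j\in S^*\setminus\{o\}$, the corresponding coefficient in equation $i$ is $\theta_{ij}$. For example, horizontal and vertical interactions on an $m\times m$ grid give $S^*=\{0,\pm1,\pm m\}\times\{0,1\}$.

Offsets also define a distance. For $G\subset\mathbb Z$, let $d_G(v)$ be the least number of terms from $\pm(G\cup\{1\})$ that sum to $v$. We abbreviate $d_{\operatorname{off}(S)}$ to $d_S$.

The constants $s,l_0\ge1$, $\delta\in(0,1)$ and $\kappa\ge2$ are fixed and known.

**Assumption 1 (Stability).** $\|A\|_\vdash+\|B\|_\vdash\le\delta$ and $\max_i|\alpha_i|\le\kappa$.

**Assumption 2 (Innovations).** $\epsilon_t=Ru_t$ with $\|R\|_\vdash\le\kappa$. The shocks $u_{jt}$ are independent, centred and identically distributed over $t$, with $\mathbb E e^{|u_{jt}|/\kappa}\le2$. The eigenvalues of $\Sigma_\epsilon=(\sigma_{ij})=\operatorname{Var}(\epsilon_t)$ lie in $[1/\kappa,\kappa]$.

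**Assumption 3 (Diagonal sparsity).** (a) $a_{ij}=b_{ij}=0$ for $|i-j|>\bar k$, and $|S^*|\le s$. (b) $\sigma_{ij}=0$ if $d_{S^*}(j-i)>l_0$.

Assumption 1 is the stability condition of Reuvers and Wijler, with intercepts added. The reduced-form matrix $C=(I-A)^{-1}B$ satisfies $\|C\|_\vdash\le\delta$. Assumption 3(b) covers a bounded bandwidth for $\Sigma_\epsilon$, as well as correlation between nearby interacting pixels. Within the bounds of Assumption 1, coefficients may vary arbitrarily along a diagonal, and may change sign or vanish.

To state the identification condition, fix $i\in\mathcal I$ and a stencil $S$ with $q$ elements. Let $Z_{it}^S\in\mathbb R^q$ collect its variables. Let $H=H_{i,S}$ be the $q\times N$ matrix with row $e_{i+v}'C$ for $(v,0)\in S$ and row $e_{i+v}'$ for $(v,1)\in S$. With $\Sigma_0=\operatorname{Var}(y_t)$,

$$\operatorname{Cov}(Z^S_{it},y_0)=HC^{t-1}\Sigma_0,\qquad t\ge1. \tag{2}$$

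Thus the variables in $S$ satisfy a nontrivial generalized Yule–Walker equation exactly when $H$ has deficient row rank. We measure the departure from this case by

$$\pi_{i,S}(\xi)=\det\big[H\xi,\;HC\xi,\;\dots,\;HC^{q-1}\xi\big].$$

This is the signed volume spanned by the first $q$ responses of these variables to an initial disturbance $\xi$. Using localized disturbances, define

$$\Delta_i(S)=\max\Big\{\pi_{i,S}(\xi)^2:\ \sum_j e^{d_{S\cup S^*}(j-i)}\xi_j^2\le1\Big\},\qquad \Delta(S)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\Delta_i(S). \tag{3}$$

The *identification margin* is

$$\Delta^*=\min\{\Delta(S):\ |S|\le|S^*|,\ S\text{ is not a translate of }S^*\}.$$

Translates are excluded because they describe the equation of another location. The estimator resolves that ambiguity separately.

**Remark 1.** If $C$ has distinct eigenvalues, then $\Delta(S)=0$ exactly when $S$ supports a Yule–Walker equation at every $i\in\mathcal I$ (Lemma 1). With repeated eigenvalues, $\Delta^*>0$ is a stronger requirement. It fails, for instance, for $A=0$ and $B=bI$ with $b\neq0$. The margin is an average, so many locations may be unidentified. It scales like a squared coefficient, since $\Delta_i(S^*\setminus\{j\})=\theta_{ij}^2\Delta_i(S^*\setminus\{o\})$.

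Heterogeneity supplies a margin without further conditions on the shape of the stencil.

**Theorem 1 (Margin under random coefficients).** *For each $N$, let $\bar S$ be a stencil containing $o$ and $(0,1)$, with at most $s$ elements and largest absolute offset $o(N)$. Let the entries of $A$ and $B$ on the diagonals in $\bar S\setminus\{o\}$ be independent, let all others be zero, and let Assumption 1 hold almost surely. Suppose that, outside a set of $o(N)$ rows, the law of each random entry dominates $c_1$ times Lebesgue measure on some interval of length $c_1$, for a fixed $c_1>0$. Then there is $c=c(s,\delta,c_1)>0$ such that*

$$\mathbb P(S^*=\bar S\ \text{ and }\ \Delta^*\ge c)\to1.$$

The exceptional rows accommodate the edges of a grid. The laws may have atoms at zero, so sparsity within diagonals is allowed.

## 3 Sparse Selection

### 3.1 The Estimator

Set $\rho=(1+\delta)/2$ and

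$$L=\left\lceil\frac{\log\{480s^2\kappa^2(1-\delta)^{-3}\}}{\log(1/\rho)}\right\rceil,\qquad T_0=s(2L+1). \tag{4}$$

For given $\delta$ and $\kappa$, we have $T_0=O(s\log s)$.

For a function of $2q$ dates, let $\tau_k$ advance the $k$th date by $L$. Define the difference operator

$$\mathcal D=\prod_{k=1}^{2q}(1-\tau_k)\prod_{1\le k<l\le2q}(1-\tau_k\tau_l). \tag{5}$$

The geometry is unknown, so we use a family of instruments. Let $\mathcal G$ consist of the subsets of $\{-\bar k,\dots,\bar k\}$ with at most $2s$ elements. For $G\in\mathcal G$, put

$$W_i=\operatorname{diag}\big(e^{-2\eta d_G(j-i)}\big)_{j=1}^N,$$

where $\eta>0$ is the constant in Lemma 2. For a stencil with $q\le s$ elements, define

$$\Psi_{it}(S,G)=\frac{(y_t'W_iy_t)^q}{2^qq!}\;\mathcal D\Big\{\det[Z^S_{it_1},\dots,Z^S_{it_q}]\,\det[Z^S_{it_{q+1}},\dots,Z^S_{it_{2q}}]\Big\}, \tag{6}$$

evaluated at $t_k=t_{q+k}=t+k$. This involves only $y_t,\dots,y_{t+T_0}$. In the simplest case,

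$$\Psi_{i0}(\{o\},G)=\tfrac12(y_0'W_iy_0)\big\{(y_{i,1}-y_{i,1+L})^2-(y_{i,1+L}-y_{i,1+2L})^2\big\}.$$

The *score* $\hat Q(S,G)$ is the average of $\Psi_{it}(S,G)$ over $i\in\mathcal I$ and $0\le t\le T-T_0$. By convention, $\hat Q(\emptyset,G)=1$. Given a threshold $\lambda>0$, the estimator has two steps.

1. Choose a smallest stencil $\tilde S$, with at most $s$ elements, such that $\max_{G\in\mathcal G}\hat Q(\tilde S,G)\le\lambda$.
2. Choose $(\hat w,0)\in\tilde S$ to maximize $\hat Q\big(\tilde S\setminus\{(\hat w,0)\},\operatorname{off}(\tilde S)\big)$. Return $\hat S=\tilde S-\hat w$.

If either step has no candidate, return $\{o\}$. The first step finds the variables in the equation, and the second finds which of them is the dependent variable.

### 3.2 Theoretical Properties of the Estimator

Call $G$ *adapted* to $S$ if $d_G\le2d_{S\cup S^*}$. The set $\operatorname{off}(S\cup S^*)$ always belongs to $\mathcal G$ and is adapted.

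**Theorem 2 (Mean of the score).** *Let Assumptions 1–3 hold with Gaussian shocks, and let $i\in\mathcal I$ and $|S|\le s$.*

*(a) If $S$ contains a translate of $S^*$, then $\mathbb E\Psi_{it}(S,G)=0$ for every $G\in\mathcal G$.*

*(b) If $G$ is adapted to $S$, then*

$$\tfrac12\Omega_i\le\mathbb E\Psi_{it}(S,G)\le\tfrac32\Omega_i,\qquad \Omega_i:=\mathbb E\,\pi_{i,S}(\Sigma_0W_i^{1/2}z)^2\ge(8\kappa)^{-2s}\Delta_i(S).$$

Neither part has an additive remainder. Evidence from different locations therefore accumulates without bias or cancellation.

**Theorem 3 (Exact selection).** *There are $K_1,K_2,N_0$, depending only on $(s,l_0,\delta,\kappa)$, with the following property. Let Assumptions 1–3 hold with Gaussian shocks, $N\ge N_0$ and $T\ge T_0$. If*

$$\lambda\ge K_1\sqrt{\frac{\log N}{NT}}\qquad\text{and}\qquad\Delta^*\ge K_2\lambda,$$

*then $\mathbb P(\hat S=S^*)\ge1-2/N$.*

Neither $T_0$ nor the smallest admissible threshold depends on $\Delta^*$. Combining Theorems 1 and 3 gives the following.

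**Corollary 1.** *Draw the coefficients as in Theorem 1. Conditionally on them, let Assumptions 2–3 hold with Gaussian shocks, and take $\lambda=K_1\sqrt{\log N/(NT)}$. For every fixed $T\ge T_0$, $\mathbb P(\hat S=S^*)\to1$ as $N\to\infty$.*

For fixed $T$, the margin condition in Theorem 3 has the right order.

**Theorem 4 (Lower bound).** *Fix $T\ge1$ and $s\ge3$. There is $c=c(T,\delta)>0$ such that, for all large $N$,*

$$\inf_{\check S}\ \sup\ \mathbb P(\check S\ne S^*)\ge\tfrac12.$$

*The infimum is over all estimators. The supremum is over Gaussian models that satisfy Assumptions 1–3 and $\Delta^*\ge c\sqrt{\log N/N}$.*

The lower bound already holds when $A=0$ and the own lags, intercepts and innovation covariance are known. Endogeneity and incidental parameters thus leave the minimax order unchanged.

The scores also give signs and magnitudes. Let $S_0=S^*\setminus\{o\}$ and $G=\operatorname{off}(S^*)$. For $j\in S_0$, define $\hat Q_j$ like $\hat Q(S_0,G)$, but replace variable $j$ by variable $o$ in the first determinant of (6). The estimator $\hat\theta_j$ is $\hat Q_j/\hat Q(S_0,G)$, computed with $\hat S$ in place of $S^*$.

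**Corollary 2.** *Under the conditions of Theorem 3, let $N\to\infty$ with $\Delta^*$ bounded away from zero. Then*

$$\hat\theta_j=\frac{\sum_{i\in\mathcal I}\omega_i\theta_{ij}}{\sum_{i\in\mathcal I}\omega_i}+O_p\big((NT)^{-1/2}\big),\qquad\omega_i=\mathbb E\Psi_{it}(S_0,G)\ge0.$$

In particular, a constant diagonal is estimated at the parametric rate even when all other diagonals are heterogeneous.

### 3.3 Non-Gaussian Innovations

Without normality we use a score with an exponentially small bias. Let $T\ge4s$ and $\ell=\lfloor T/(4s)\rfloor$. For $k=1,\dots,2q$, put

$$X_k=\tfrac12\big(Z^S_{i,2k\ell}-Z^S_{i,(2k-1)\ell}\big)\big(y_{2k\ell-1}-y_{(2k-1)\ell-1}\big)'.$$

Form the $q\times q$ matrix whose $k$th row is the $k$th row of $X_kW_iX_{q+k}'$. Let $\hat Q^\circ(S,G)$ be the average of its determinant over $i\in\mathcal I$. Let $\hat S^\circ$ be the two-step estimator based on this score.

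**Theorem 5.** *There are $K_1,K_2,N_0$, depending only on $(s,l_0,\delta,\kappa)$, with the following property. Let Assumptions 1–3 hold, $N\ge N_0$ and $T\ge4s$. If*

$$\lambda\ge K_1\Big(\delta^{\ell}+\sqrt{\log N/N}\Big)\qquad\text{and}\qquad\Delta^*\ge K_2\lambda,$$

*then $\mathbb P(\hat S^\circ=S^*)\ge1-2/N$.*

In the setting of Theorem 1, a fixed number of periods therefore suffices under Assumption 2 as well. That number now depends on the margin.

## 4 Conclusion

When interactions lie on a bounded number of diagonals and the identification margin is large enough, more locations can replace more periods in finding those diagonals. For Gaussian innovations, a number of periods that does not depend on the margin attains the optimal fixed-$T$ rate.

These are theoretical guarantees. The search takes $N^{O(s)}$ operations for fixed $T$, the constants deteriorate quickly with $s$, and we have not studied numerical performance. We do not know the smallest possible $T_0$, or whether the term $\delta^\ell$ in Theorem 5 can be removed.

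## Appendix A: Lemmas

**Lemma 1.** *(a) If $\operatorname{rank}H<q$, then $\pi_{i,S}\equiv0$. The converse holds if $C$ has distinct eigenvalues.*

*(b) Let $S=S^*+w$. Then $\operatorname{rank}H_{i,S}<q$. For $j\in S^*\setminus\{o\}$ and every $N\times(q-1)$ matrix $X$,*

$$\det(H_{i,S\setminus\{j+w\}}X)=\pm\,\theta_{i+w,j}\det(H_{i,S\setminus\{(w,0)\}}X),$$

*with a sign that does not depend on $X$.*

*Proof.* (a) The first claim is immediate. For the converse, write $C=P\operatorname{diag}(\mu_j)P^{-1}$ and $\xi=Px$. The Cauchy–Binet formula gives

$$\pi_{i,S}(\xi)=\sum_{|J|=q}\det(HP)_J\;\det(\mu_j^{k-1})_{j\in J,\,k\le q}\;\prod_{j\in J}x_j.$$

Every Vandermonde determinant is nonzero, and so is some minor of $HP$. A nonzero complex polynomial cannot vanish on all of $\mathbb R^N$.

(b) Row $i+w$ of $C=AC+B$ expresses row $(w,0)$ of $H_{i,S}$ as a combination of the other rows, with coefficients $\theta_{i+w,j}$. Both claims follow. ∎

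The next lemma uses the conjugation argument of Combes and Thomas (1973).

**Lemma 2.** *There is $\eta\in(0,1/4]$, depending only on $(s,l_0,\delta,\kappa)$, such that the following holds under Assumptions 1–3. If $G$ is adapted to $S$ and $\Gamma=\Sigma_0W_i^{1/2}$, then, for all $m\ge0$ and every $\xi$ admissible in (3),*

$$\|\Gamma^{-1}C^m\Gamma\|\le16\kappa^2(1-\delta)^{-3}\rho^m,\qquad\|\Gamma^{-1}C^m\xi\|\le8\kappa.$$

*Proof.* Put $U=W_i^{1/2}$ and $X^U=U^{-1}XU$. Conjugation multiplies entry $(j,k)$ by a factor between $e^{-\eta d_G(j-k)}$ and $e^{\eta d_G(j-k)}$. On the nonzero entries of $A$, $B$, their transposes and $\Sigma_\epsilon$, we have $d_G\le2l_0$. Each of these matrices therefore satisfies $\|X^U-X\|_\vdash\le K\eta$. For small $\eta$, both $C^U$ and $(C')^U$ have norm at most $\rho$.

Now use

$$\Sigma_0=\sum_{m\ge0}C^m(I-A)^{-1}\Sigma_\epsilon(I-A')^{-1}(C')^m.$$

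This shows that the eigenvalues of $\Sigma_0$ lie in $[1/(4\kappa),\kappa(1-\delta)^{-3}]$. Conjugating term by term gives $\|\Sigma_0^U-\Sigma_0\|\le K\eta$. Choose $\eta$ so that this is at most $1/(8\kappa)$. Then $\|(\Sigma_0^U)^{-1}\|\le8\kappa$ and $\|\Sigma_0^U\|\le2\kappa(1-\delta)^{-3}$. Finally,

$$\Gamma^{-1}C^m\Gamma=(\Sigma_0^U)^{-1}(C^U)^m\Sigma_0^U,\qquad\Gamma^{-1}C^m\xi=(\Sigma_0^U)^{-1}(C^U)^mU^{-1}\xi,$$

and $\|U^{-1}\xi\|\le1$ because $2\eta d_G\le d_{S\cup S^*}$. ∎

Let $\mathcal P_n$ be the homogeneous polynomials of degree $n$ on a Euclidean space $\mathcal V$, and let $M$ be a linear map of $\mathcal V$. On $\mathcal V^{\otimes2q}$, let $\tau_k$ act as $M'$ on the $k$th factor. A symmetric polynomial in the $\tau_k$ commutes with symmetrization, so it acts on $\mathcal P_{2q}$. Write $\mathcal D_M$ for the action of (5).

**Lemma 3.** *If $\dim\mathcal V\le3q^3$ and $\|M\|\le1/(30q^2)$, then every $f\in\mathcal P_q$ satisfies*

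$$\big|\mathbb E\,\mathcal D_M(f^2)(z)-\mathbb Ef(z)^2\big|\le\tfrac12\mathbb Ef(z)^2.$$

*Proof.* The power sum $\sum_k\tau_k^m$ acts on polynomials as the derivation $\partial_m=(M^mz)'\nabla$. Taking logarithms in (5) gives

$$\mathcal D_M=\exp\Big\{-\sum_{m\ge1}\frac1m\Big(\partial_m+\frac{\partial_m^2-\partial_{2m}}2\Big)\Big\}. \tag{7}$$

Let $r=\dim\mathcal V$ and $g\in\mathcal P_q$, and write $\|g\|_2^2=\mathbb Eg(z)^2$. Homogeneity gives $\mathbb E\|z\|^2\|\nabla g\|^2=(r+2q-2)\mathbb E\|\nabla g\|^2$. The Hermite expansion gives $\mathbb E\|\nabla g\|^2\le q\|g\|_2^2$. Consequently,

$$\|\partial_mg\|_2\le3q^2\|M\|^m\|g\|_2\le3\cdot30^{-m}\|g\|_2.$$

Equip $\mathcal P_{2q}$ with the norm

$$\|P\|_*=\inf\Big\{\sum_a\|g_a\|_2\|h_a\|_2:\ P=\sum_ag_ah_a,\ g_a,h_a\in\mathcal P_q\Big\}.$$

Then $\mathbb E|P(z)|\le\|P\|_*$ and $\|f^2\|_*\le\|f\|_2^2$. By the product rule, $\partial_m$ has operator norm at most $6\cdot30^{-m}$ for $\|\cdot\|_*$. The exponent in (7) therefore has norm at most $6/29+21/899<1/4$. Hence $\mathcal D_M$ differs from the identity by at most $e^{1/4}-1<1/2$ in operator norm. ∎

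**Lemma 4.** *Let Assumptions 1–2 hold. Fix $m\le4s$ and integers $v_a,r_a$ for $a\le m$. Let*

$$F=\frac1n\sum_{(i,t)\in\mathcal X}\prod_{a=1}^my_{i+v_a,t+r_a},$$

*where $|\mathcal X|\le n$ and all spatial indices lie in $\{1,\dots,N\}$. Then $\|F-\mathbb EF\|_p\le K\sqrt{p/n}$ for $2\le p\le n^{1/(16s+1)}$.*

*Proof.* The means of the $y_{jt}$ are bounded, and

$$y_t-\mathbb Ey_t=\sum_{k\ge0}C^k(I-A)^{-1}Ru_{t-k}.$$

We may truncate this series and pass to the limit, since the bounds below do not depend on the truncation. Index the scalar shocks by $b$. Let $F^{(b)}$ be $F$ with $u_b$ replaced by an independent copy $\tilde u_b$. Theorem 2 of Boucheron et al. (2005) implies, for $p\ge2$,

$$\|F-\mathbb EF\|_p^2\le Kp\,\Big\|\sum_b(F-F^{(b)})^2\Big\|_{p/2}. \tag{8}$$

For $x\in\mathcal X$, let $\gamma_{xb}$ be the sum of the absolute loadings of $u_b$ in the $m$ factors of term $x$. The row and column sums of $(\gamma_{xb})$ are at most $K$. Put $\zeta_b=1+|u_b|+|\tilde u_b|$ and $V_x=1+\sum_b\gamma_{xb}\zeta_b$. Then

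$$|F-F^{(b)}|\le\frac Kn\sum_x\gamma_{xb}\zeta_bV_x^{m-1}.$$

The inequalities of Cauchy–Schwarz, Young and Jensen give

$$\sum_b(F-F^{(b)})^2\le\frac K{n^2}\sum_{x,b}\gamma_{xb}(\zeta_b^{2m}+V_x^{2m})\le\frac K{n^2}\Big(n+\sum_b\bar\gamma_b\zeta_b^{2m}\Big).$$

Here $\bar\gamma_b=\sum_x\gamma_{xb}\le K$ and $\sum_b\bar\gamma_b\le Kn$. The $\zeta_b$ are independent, with $\|\zeta_b^{2m}\|_p\le Kp^{2m}$. By the Marcinkiewicz–Zygmund inequality, the last sum has $L^p$ norm at most $Kn+K\sqrt{np}\,p^{2m}\le Kn$. Substitute this in (8). ∎

**Lemma 5.** *Suppose that a score is within $\lambda$ of numbers $Q(S,G)$, for all $|S|\le s$ and $G\in\mathcal G$. Suppose also that:*

*(i) $Q(S,G)=0$ whenever $S$ is a translate of $S^*$;*

*(ii) $Q(S,G)\ge c_0\Delta(S)$ whenever $G$ is adapted to $S$;*

*(iii) if $S=S^*+w$ and $G=\operatorname{off}(S)$, then $Q(S\setminus\{j\},G)\le\delta^2Q(S\setminus\{(w,0)\},G)$ for all $j\in S\setminus\{(w,0)\}$.*

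*If $c_0(1-\delta^2)\Delta^*>2\lambda$, the two-step estimator returns $S^*$.*

*Proof.* By (i), $S^*$ passes the first step. A stencil of no greater size that is not a translate fails, because (ii) gives it a score of at least $c_0\Delta^*-\lambda>\lambda$ for some $G$. Hence $\tilde S=S^*+w$ for some $w$. If $|S^*|=1$, we are done.

Otherwise let $G=\operatorname{off}(\tilde S)$. Each true offset $v$ equals $(v+w)-w$, so $G$ is adapted to every stencil contained in $\tilde S$. By (ii), $Q(\tilde S\setminus\{(w,0)\},G)\ge c_0\Delta^*$. By (iii), this exceeds every competing value by more than $2\lambda$. Thus $\hat w=w$. ∎

For the last lemma, write

$$\mathcal N_i(r)=\{i+v+w:\ v\in\operatorname{off}(S),\ d_{\bar S}(w)\le r\}.$$

Matchings have long been used to study generic sparse systems; see Hoffman and McCormick (1984). Here we need a matching confined to a bounded neighbourhood.

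**Lemma 6.** *Let $\bar S$ contain $o$ and $(0,1)$. Let $|S|\le|\bar S|\le s$, where $S$ is not a translate of $\bar S$. Suppose that $\mathcal R=\mathcal N_i(s)\subset\{1,\dots,N\}$. Then there are coefficients supported on $\bar S$ and satisfying Assumption 1, and a unit vector $\xi$ supported on $\mathcal R$, such that $|\pi_{i,S}(\xi)|\ge c(s,\delta)>0$.*

*Proof.* Regard equation $j$ as containing the variables $\bar S+j\subset\mathbb Z\times\{0,1\}$. Its *own* variables are $(j,0)$ and $(j,1)$.

Nonempty finite sets of integers satisfy $|\mathcal U+\mathcal W|\ge|\mathcal U|+|\mathcal W|-1$. Apply this separately to current and lagged variables. A nonempty set $\mathcal U$ of equations then contains at least $2|\mathcal U|+|\bar S|-2$ variables, of which at least $2|\mathcal U|-2$ lie outside $S+i$. This is at least $|\mathcal U|$ when $|\mathcal U|\ge2$. A single equation also contains a variable outside $S+i$, because $S$ is not a translate of $\bar S$. By Hall's theorem, the equations in $\mathcal R$ can be matched to distinct variables outside $S+i$.

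Choose such a matching with as many own variables as possible. Let $\mathcal E$ be the set of equations not matched to an own variable. Each own variable of a member of $\mathcal E$ either lies in $S+i$ or is matched to another member of $\mathcal E$.

Fix $j\in\mathcal E$. Starting from $j$, repeatedly add the equations matched to own variables of current members. Call the resulting set $\mathcal E_j$. At most $|\mathcal E_j|$ of its $2|\mathcal E_j|$ own variables are matched, so at least $|\mathcal E_j|$ lie in $S+i$. Hence $|\mathcal E_j|\le s$, and $\mathcal E_j$ meets $i+\operatorname{off}(S)$. Since $\mathcal E_j$ is connected by offsets of $\bar S$, we have $j\in\mathcal N_i(s-1)$. Every matched variable therefore belongs to a location in $\mathcal R$.

Set all coefficients outside $\mathcal R\times\mathcal R$ to zero. The minor of $[I-A_{\mathcal R},-B_{\mathcal R}]$ on the matched columns is a nonzero polynomial in the remaining coefficients. Indeed, each row has just one nonzero constant entry, so different matchings give different monomials. The discriminant of $C_{\mathcal R}$ is also not identically zero: take $A=0$ and distinct own lags. We can thus choose coefficients of absolute value at most $\delta/s$ for which both are nonzero.

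Suppose that a combination of the rows of $H$ vanishes. Write it as $x_0'C_{\mathcal R}+x_1'=0$, with $(x_0,x_1)$ supported on $S+i$. For $h'=x_0'(I-A_{\mathcal R})^{-1}$,

$$h'[I-A_{\mathcal R},-B_{\mathcal R}]=(x_0',x_1').$$

This vanishes on the matched columns, so $h=0$. Thus $H$ has full row rank, and Lemma 1(a), applied on $\mathcal R$, gives $\pi_{i,S}\not\equiv0$.

Finally, $|\mathcal R|$ is bounded in terms of $s$. Only finitely many configurations occur up to relabelling, which gives a uniform constant. ∎

## Appendix B: Proofs of Main Results

**Proof of Theorem 1.** Independence gives $S^*=\bar S$ with probability tending to one. Fix a competing stencil $S$. Constants in this proof depend on $(s,\delta,c_1)$.

Let $\Theta$ be the closed convex set of coefficient arrays supported on $\bar S$ that satisfy Assumption 1. Let $\theta^0\in\Theta$ consist of the midpoints of the assumed intervals, with arbitrary support points in exceptional rows. For a location $i$ to which Lemma 6 applies, let $\theta^1$ and $\xi$ be given by that lemma. Write $f(\theta)=\pi_{i,S}(\xi)$.

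Consider $\phi(x)=f(\theta^0+x(\theta^1-\theta^0))$ for complex $x$ at distance less than $(1-\delta)/4$ from $[0,1]$. There $\|A\|_\vdash+\|B\|_\vdash<1$, so $\phi$ is holomorphic and $|\phi|\le s!$. Also $|\phi(1)|\ge c$. By Montel's theorem, the functions with these properties form a compact family. None vanishes throughout $[0,c_1/8]$. Hence $|\phi(x)|\ge c'>0$ at some point of that interval. The corresponding array $\theta^2\in\Theta$ is entrywise within $c_1/4$ of $\theta^0$.

Replacing $C$ by $\sum_{k<r}A^kB$ changes $f$ by at most $K\delta^r$, uniformly on $\Theta$. The resulting polynomial depends only on the rows in $\mathcal N_i(sr)$, with a Lipschitz constant bounded in terms of $s$ and $r$. There are therefore constants $r\ge1$ and $\varepsilon\in(0,c_1/4)$ such that $|f(\theta)|\ge c'/2$ whenever $\theta\in\Theta$ is entrywise within $\varepsilon$ of $\theta^2$ on those rows. Call this event $E_i$. Since $d_{S\cup\bar S}(j-i)\le s+1$ on the support of $\xi$, the event $E_i$ implies $\Delta_i(S)\ge c$ when $S^*=\bar S$.

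For all but $o(N)$ locations in $\mathcal I$, uniformly in $S$, the set $\mathcal N_i(sr+1)$ lies in $\{1,\dots,N\}$ and contains no exceptional row. For these locations, $\mathbb P(E_i)\ge c$. The neighbourhoods are translates of one set of bounded size, so at least $cN$ of them are disjoint. The corresponding events are independent. By Chernoff's bound, at least $cN$ of them occur, except with probability $e^{-cN}$. A union bound over at most $(N+3)^s$ stencils completes the proof. ∎

**Proof of Theorem 2.** By stationarity, take $t=0$. Let $g=W_i^{1/2}z$ be independent of the data. Then

$$\frac{(y_0'W_iy_0)^q}{2^qq!}=\frac{\mathbb E_g(g'y_0)^{2q}}{(2q)!}.$$

Expand the determinants in (6). Each term is a product $\prod_{k\le2q}Y_k(t_k)$, where $Y_k(t)$ is a component of $Z_{it}^S$. Given $g$, Isserlis' formula writes $\mathbb E[(g'y_0)^{2q}\prod_kY_k(t_k)]$ as a sum over partitions of the $4q$ factors into singletons and pairs. Singletons contribute means, and pairs contribute covariances.

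A term with the singleton $\{Y_k\}$ is invariant under $\tau_k$. A term with the pair $\{Y_k,Y_l\}$ is invariant under $\tau_k\tau_l$. The operator $\mathcal D$ annihilates both kinds. The remaining $(2q)!$ partitions pair each $Y_k$ with a copy of $g'y_0$. By (2), with $\Gamma=\Sigma_0W_i^{1/2}$,

$$\mathbb E\Psi_{i0}(S,G)=\mathbb E\,\mathcal D\Big\{\det\big[HC^{t_k-1}\Gamma z\big]_{k\le q}\;\det\big[HC^{t_k-1}\Gamma z\big]_{k>q}\Big\}. \tag{9}$$

If $S$ contains a translate of $S^*$, every determinant in (9) vanishes by Lemma 1(b). This proves (a).

For (b), let $\mathcal V$ be the span of the rows of $HC^{k-1+mL}\Gamma$, for $1\le k\le q$ and $0\le m\le2q$. Its dimension is at most $3q^3$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and put $M=\Pi\Gamma^{-1}C^L\Gamma\Pi$. Lemma 2 and (4) give $\|M\|\le1/(30q^2)$. Induction on $m$ shows that

$$HC^{k-1}\Gamma M^m=HC^{k-1+mL}\Gamma,\qquad m\le2q.$$

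Each $\tau_k$ has degree at most $2q$ in $\mathcal D$. So (9) equals $\mathbb E\,\mathcal D_M(f^2)(z)$ for $f(z)=\pi_{i,S}(\Gamma z)$, and Lemma 3 gives the two-sided bound.

Finally, let $x$ be a unit vector and $\mathrm{He}_q$ the $q$th Hermite polynomial. Integration by parts gives $\mathbb E[f(z)\mathrm{He}_q(x'z)]=q!f(x)$. By Cauchy–Schwarz, $f(x)^2\le\Omega_i/q!$. Homogeneity and Lemma 2 then yield

$$\pi_{i,S}(\xi)^2=f(\Gamma^{-1}\xi)^2\le(8\kappa)^{2q}\Omega_i$$

for every $\xi$ admissible in (3). ∎

**Proof of Theorem 3.** Put $n=|\mathcal I|(T-T_0+1)\ge NT/(2T_0)$. Uniformly in $G\in\mathcal G$,

$$\sum_{v\in\mathbb Z}e^{-2\eta d_G(v)}\le\Big(\sum_{m\in\mathbb Z}e^{-2\eta|m|}\Big)^{2s+1}\le K. \tag{10}$$

Hence $\hat Q(S,G)$ is a linear combination of averages of the form in Lemma 4, with coefficients whose absolute values sum to at most $K$. By Minkowski's inequality, the bound of that lemma holds for $\hat Q$.

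Take $p=4s\log N$, which is admissible for large $N$. There are at most $(N+3)^{3s}$ pairs $(S,G)$. Markov's inequality and a union bound give

$$\mathbb P\Big(\max_{S,G}|\hat Q(S,G)-\mathbb E\hat Q(S,G)|>K\sqrt{\log N/n}\Big)\le2/N. \tag{11}$$

Apply Lemma 5 with $Q=\mathbb E\hat Q$. Theorem 2 gives (i), and gives (ii) with $c_0=(8\kappa)^{-2s}/2$. For (iii), let $S=S^*+w$ and $G=\operatorname{off}(S)$. Lemma 1(b) and (9) give

$$\mathbb E\Psi_{it}(S\setminus\{j+w\},G)=\theta_{i+w,j}^2\,\mathbb E\Psi_{it}(S\setminus\{(w,0)\},G).$$

The last expectation is nonnegative by Theorem 2(b), and $|\theta_{i+w,j}|\le\delta$. Averaging proves (iii). ∎

**Proof of Theorem 4.** Take $A=0$, $\alpha=0$ and $\epsilon_t\sim N(0,I)$. We put a prior on $B$. Draw the own lags independently and uniformly from nine fixed distinct values in $(0,\delta/2]$, and reveal them to the statistician. Independently, draw $v$ uniformly from $\{1,\dots,\lfloor\sqrt N\rfloor\}$.

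Cut the locations into consecutive blocks of length $3v$, and split each block into triples $(j,j+v,j+2v)$. Leftover locations form groups of size one. Activate each triple independently with probability $\varepsilon=\sqrt{\log N/(3N)}$. In an active triple, set $b_{j,j+v}=b_{j+v,j+2v}=\beta$. All other off-diagonal entries are zero.

Choose $\beta=\beta(T,\delta)\in(0,\delta/2]$ so small that the $\chi^2$ divergence of the data of an active triple from those of an inactive triple is at most one, for all own lags. This is possible because both laws are nondegenerate Gaussians of fixed dimension, whose covariances coincide as $\beta\to0$. Assumptions 1–3 hold. With probability tending to one, $S^*=\{o,(0,1),(v,1)\}$.

*Indistinguishability.* Given $v$ and the own lags, the groups are independent. Mixing with weight $\varepsilon$ multiplies the $\chi^2$ divergence by $\varepsilon^2$. The Kullback–Leibler divergence from the model with no active triple, which does not depend on $v$, is thus at most $N\varepsilon^2/3=(\log N)/9$. By Fano's inequality, every estimator of $v$ errs with probability at least $7/9-o(1)$.

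*The margin.* Fix $v$ and a stencil $S$ with at most three elements that is not a translate of $\{o,(0,1),(v,1)\}$. Consider the at most three groups meeting $i+\operatorname{off}(S)$. Call $i$ *good* if their own lags are all distinct and the applicable condition below holds.

- Suppose that $S$ contains no pair $\{(w,0),(w,1)\}$. Require that none of these groups is active. The rows of $H$ are then nonzero multiples of distinct unit vectors.
- Suppose that $S$ contains such a pair. Require that $j=i+w$ is the first member of an active triple. The two corresponding rows span $e_j'$ and $e_{j+v}'$. A third element cannot be $(w+v,1)$. If it is $(w+v,0)$, its row is nonzero at $j+2v$. Otherwise its row is nonzero at its own location, which lies outside $\{j,j+v\}$.

At a good location, $H$ has full row rank. On these groups, $C=B$ is triangular with distinct eigenvalues, so $\pi_{i,S}\not\equiv0$ by Lemma 1(a). Only finitely many configurations occur, and all their locations are within distance three of $i$ for $d_{S\cup S^*}$. Hence $\Delta_i(S)\ge c(T,\delta)$.

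Each group is involved for at most nine values of $i$. In the second case, $|\mathcal I|/3-O(\sqrt N)$ values of $i$ make $i+w$ the first member of a triple. In either case we can therefore choose $cN$ locations that involve disjoint groups and are each good with probability at least $c\varepsilon$. Chernoff's bound gives $\Delta(S)\ge c\varepsilon$, except with probability $e^{-cN\varepsilon}$. A union bound over $S$ shows that $\Delta^*\ge c\varepsilon$ with prior probability $1-o(1)$.

The worst-case error over models with this margin is consequently at least $7/9-o(1)$. ∎

**Proof of Corollary 2.** By Theorem 3, we may replace $\hat S$ by $S^*$. The derivation of (9) applies equally to two different determinants. Row $o$ of $H_{i,S^*}$ is the combination of the other rows with coefficients $\theta_{ij}$, so

$$\mathbb E\hat Q_j=|\mathcal I|^{-1}\sum_i\omega_i\theta_{ij},\qquad\mathbb E\hat Q(S_0,G)=|\mathcal I|^{-1}\sum_i\omega_i.$$

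By Theorem 2(b), each $\omega_i\ge0$ and the second mean is at least $c\Delta^*$. By Lemma 4 with $p=2$, both statistics differ from their means by $O_p((NT)^{-1/2})$. ∎

**Proof of Theorem 5.** The score depends on the pairs $(y_{m\ell},y_{m\ell-1})$ for $m=1,\dots,4q$. In the moving-average representation of pair $m$, replace all shocks dated $(m-1)\ell$ or earlier by independent copies, using new copies for each $m$. The pairs become independent and keep their marginal laws. Each coordinate changes by at most $K\delta^\ell$ in $L^{4q}$. By (10) and Hölder's inequality, the mean of the score changes by at most $K\delta^\ell$.

After this replacement, the $X_k$ are independent with mean $H\Sigma_0$. The matrix defining the score has independent rows, so its determinant has mean $\det(H\Gamma\Gamma'H')$, where $\Gamma=\Sigma_0W_i^{1/2}$. Let $Q(S,G)$ be the average of this quantity over $i\in\mathcal I$. The argument for (11), with $n=|\mathcal I|$, gives

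$$\max_{S,G}|\hat Q^\circ(S,G)-Q(S,G)|\le K\Big(\delta^\ell+\sqrt{\log N/N}\Big)$$

with probability at least $1-2/N$.

Conditions (i) and (iii) of Lemma 5 follow from Lemma 1(b) and the Cauchy–Binet formula. For (ii), let $G$ be adapted, let $\xi$ be admissible in (3), and put $J=\Gamma^{-1}[\xi,C\xi,\dots,C^{q-1}\xi]$. Cauchy–Binet and Cauchy–Schwarz give

$$\pi_{i,S}(\xi)^2=\det(H\Gamma J)^2\le\det(H\Gamma\Gamma'H')\det(J'J).$$

Hadamard's inequality and Lemma 2 give $\det(J'J)\le(8\kappa)^{2s}$. Thus (ii) holds, and Lemma 5 completes the proof. ∎
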